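# The Capability of Feedback against Control-Dependent Noise: A Dimension Dichotomy for Unknown Lipschitz Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines when control-dependent noise limits what feedback can do for an uncertain stochastic system. The system is a chain of $r$ integrators with $n$ inputs, driven by $d$ Brownian motions. Its drift and diffusion are unknown and globally Lipschitz, the drift is strongly monotone in the input, and the state is measured exactly. For $r=2$ and $d=1$, Zhao and Zhang showed that PD control cannot stabilize the class in mean square once a polynomial $U$ in the Lipschitz constants reaches one. We prove that if $\min(n,d)\le2$, a single randomized feedback, which knows neither the system nor these constants, regulates every such system in mean square at a prescribed exponential rate. Its control is piecewise constant, but its expected energy may be infinite. If $\min(n,d)\ge3$ and $U>1$, with $U$ extended to order $r$, some system in the class diverges almost surely under every causal control, from almost every initial state. If $\min(n,d)=1$, the constants are known and the setpoint is an equilibrium, a linearly bounded control gives almost sure exponential stability.

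## I. Introduction

How much uncertainty can feedback overcome? In discrete time this question has sharp answers [2], [3], which apply to all causal controllers. In continuous time, large gains usually dominate any Lipschitz uncertainty. This is the basis of the theory of PID control for uncertain nonlinear systems [4]. That theory now includes exact gain regions [5], [6] and stochastic systems of any order whose diffusion does not depend on the input [7].

When the input enters the diffusion, a large gain also amplifies the noise. Zhao and Zhang [1] considered second order nonaffine systems with one Brownian motion. They gave a sufficient condition for mean-square stabilization by PD control, and showed that PD control fails when
$$4L_1M^4+4N_1M^3+2L_2M^2+2N_2M\ge1 .$$
Here $L_i$ and $N_i$ bound the sensitivity of the drift and the diffusion to the state, and $M$ bounds the sensitivity of the diffusion to the input. It is natural to ask whether this is a limitation of PD control or of feedback itself.

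Related thresholds are classical for known linear systems [8], [9]. Recent work treats sampled measurements [10] and controllability [11]. These results use controls of finite expected energy. Control capacity [12] shows, for scalar discrete-time systems, that the threshold depends on the notion of stability. Pathwise compensation of the noise in nonlinear systems is studied in [13], under the standing assumption that the input does not enter the diffusion. To our knowledge, the question has not been answered for unknown nonlinear systems.

We show that the answer depends on the number $n$ of inputs and the number $d$ of noise channels. For globally Lipschitz systems of any order, with exact state measurement and a drift that is strongly monotone in the input, the contributions are as follows.

1) If $\min(n,d)\le2$, which includes the case $d=1$ of [1], one randomized feedback regulates all systems in mean square, however large the Lipschitz constants are. For order at least two, it also keeps the regulation error below a deterministic exponential bound with probability one. Its expected energy may be infinite, and this cannot be avoided.

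2) If $\min(n,d)\ge3$, the polynomial of [1] is a limitation of all feedback. When it exceeds one, there is a system that no causal control can keep bounded, even with positive probability, from almost any initial state.

3) If $\min(n,d)=1$, the bounds are known and the setpoint is an equilibrium, a linearly bounded feedback gives almost sure exponential stability. In general PD control cannot do this when $n\ge2$, and no feedback can when $n\ge4$ and $d\ge2$.

The dichotomy comes from the recurrence of Brownian motion in dimensions one and two. The use of recurrence to steer a scalar stochastic integral goes back to Dudley [14]. The effect of dimension on random walks with adaptively chosen steps is studied in [15], and searching through a sequence of controllers is a standard device of universal adaptive control [16]. The new tool is Lemma 1. It steers an unknown system by enlarging, one direction at a time, a subspace along which the state can be moved almost instantly.

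Section II formulates the problem, Section III states the results and Section IV proves them. Section V concludes.

## II. Mathematical Formulation

### A. Notations and Definitions

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|$ for the operator norm. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, continued by zeros. For $v\in\mathbb R^n$, let $\iota v=(0,\dots,0,v)\in\mathbb R^{rn}$.

A control is *admissible* if it is progressively measurable for a filtration in which the driving noise is a Brownian motion, and $\int_0^t|u|^2ds<\infty$ almost surely for all $t$. A *feedback* produces an admissible control as a measurable function of the past state trajectory. A *randomized* feedback may also use independent uniform random variables.

### B. The Control System

Consider
$$
\begin{aligned}
dx_i&=x_{i+1}\,dt,\qquad 1\le i<r,\\
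dx_r&=f(x,u)\,dt+g(x,u)\,dB_t,
\end{aligned}\tag{1}
$$
where $x=(x_1,\dots,x_r)$, the vectors $x_i$ and $u$ lie in $\mathbb R^n$, and $B$ is a standard Brownian motion in $\mathbb R^d$. After a translation of $x_1$, the setpoint is zero. The objective is that of [1]:
$$\lim_{t\to\infty}\mathbb E|x(t)|^2=0\quad\text{for all }x(0)\in\mathbb R^{rn}.\tag{2}$$

**Assumption 1.** There are constants $L_i,N_i,M>0$ and $\Theta\ge1$ such that, for all arguments,
$$
\begin{aligned}
&|f(x,u)-f(x',u')|\le\textstyle\sum_iL_i|x_i-x_i'|+\Theta|u-u'|,\\
&|g(x,u)-g(x',u')|\le\textstyle\sum_iN_i|x_i-x_i'|+M|u-u'|,\\
&(u-u')^{\mathsf T}\big(f(x,u)-f(x,u')\big)\ge|u-u'|^2 .
\end{aligned}
$$

**Assumption 2.** $f(0,0)=0$ and $g(0,0)=0$.

For $r=2$ and $d=1$ these are the assumptions of [1] in Lipschitz form, with the bound $\Theta$ added (see Remark 2).

**Definition 1.** Feedback has *unlimited capability* for $(r,n,d)$ if, for every choice of the constants in Assumption 1, some randomized feedback achieves (2) for all systems satisfying Assumptions 1 and 2.

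The polynomial of [1] extends to order $r$ as
$$U:=\sum_{i=1}^r(2M^2)^{r+1-i}\Big(L_i+\frac{N_i}{M}\Big).\tag{3}$$
The next proposition records two obstacles that a controller must get around. The first is essentially classical [8].

**Proposition 1.** (i) If $U\ge1$, there is a linear system satisfying Assumptions 1 and 2 for which (2) fails under all admissible controls with $\mathbb E\int_0^t|u|^2ds<\infty$ for every $t$.

(ii) If $n\ge2$ and $2L_rM^2+2N_rM\ge1$, there is a linear system satisfying Assumptions 1 and 2, driven by one Brownian motion, with the following property. For all real gains $k_i$, the control $u=-\sum_ik_ix_i$ gives $\mathbb P(x(t)\to0)<1$ for some initial state.

The proof is in Appendix B.

## III. Main Results

### A. At Most Two Inputs or Two Noise Channels

Our first result needs only that the control excite at most two noise directions strongly.

**Assumption 3.** For some constant $C$ and all $u$,
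$$\sigma_3\big(g(0,u)\big)^2\le C(1+|u|).\tag{4}$$

This holds whenever $\min(n,d)\le2$. It also holds for any $n$ and $d$ if at most two columns of $g$ depend on $u$.

**Theorem 1.** For every $\lambda>0$ there is a randomized feedback, depending only on $(r,n,d,\lambda)$, with the following properties for every system (1) satisfying Assumptions 1 and 3 and every initial state. Almost surely, the control is piecewise constant with finitely many switches on bounded intervals. Moreover,
$$\mathbb E|x(t)|^2\le c\,(1+|x(0)|)^2e^{-2\lambda t},\qquad t\ge0,\tag{5}$$
and, with probability one,
$$|x_i(t)|\le c\,(1+|x(0)|)\,e^{-\lambda t},\qquad t\ge0,\quad1\le i<r.\tag{6}$$
The constant $c$ depends only on $r$ and $\lambda$.

**Remark 1.** Assumption 2 is not needed, so the noise may persist at the setpoint. The theorem describes what feedback can do in principle. The controller uses very large inputs for very short times, and it reads the quadratic variation of the measured state. By Proposition 1(i), its expected energy is infinite for some systems with $U\ge1$.

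**Remark 2.** The controller does not know $\Theta$, but the proof uses its existence. Suppose instead that $f$ is only continuous in $u$ and that $F(u):=f(0,u)-f(0,0)$ is known. By strong monotonicity, $F$ has a globally defined 1-Lipschitz inverse. With $F(u)$ as the new input, the system satisfies (8) below, which is all that the proof uses. Hence (5) and (6) can be achieved for every system in the class of [1] once $F$ is known.

With one input or one noise channel, a linearly bounded control suffices for pathwise stability.

**Theorem 2.** Let $\min(n,d)=1$, $0<p<1$ and $\lambda>0$, and let the constants in Assumption 1 be given. There are a nonrandomized feedback and a constant $c$ such that every system satisfying Assumptions 1 and 2 obeys, for all $t\ge0$,
$$|u(t)|\le c\,|x(\lfloor t\rfloor)|,\qquad\mathbb E\sup_{t'\ge t}|x(t')|^p\le c\,e^{-\lambda t}|x(0)|^p .\tag{7}$$
In particular, $x(t)\to0$ exponentially almost surely.

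### B. Fundamental Limitations of Feedback

**Theorem 3.** Suppose $U>1$. In each case below there are a system satisfying Assumptions 1 and 2, a proper subspace $\mathcal N\subset\mathbb R^{rn}$ and a number $\nu>0$ such that the conclusion holds for every $x(0)\notin\mathcal N$ and every admissible control.

(i) If $\min(n,d)\ge3$, then $\inf_{t\ge0}e^{-\nu t}|x(t)|>0$ almost surely.

(ii) If $n\ge4$ and $d=2$, then $\limsup_{t\to\infty}e^{-\nu t}|x(t)|>0$ almost surely.

For $n\ge4$ the system can be taken linear.

Theorem 1, Theorem 3(i) and Fatou's lemma give the dichotomy.

**Corollary 1.** For every order $r$, feedback has unlimited capability if and only if $\min(n,d)\le2$.

**Remark 3.** For $n\ge4$ and $U>1$, the results for the class defined by Assumptions 1 and 2 are as follows.

| Noise channels | Objective (2) | $x(t)\to0$ almost surely |
|---|---|---|
| $d=1$ | achievable | achievable |
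| $d=2$ | achievable | impossible |
| $d\ge3$ | impossible | impossible |

In the middle row, $x_r$ has ever higher spikes, which are so short that its second moment still tends to zero.

**Remark 4.** For $r=1$ the threshold in Theorem 3 is sharp. If $U<1$, take $u=-kx$ with $k=(1-N_1M)/M^2$. The drift of $|x|^2$ is then at most $(U-1)M^{-2}|x|^2$. So for first order systems, the critical value of $M$ for (2) is infinite when $\min(n,d)\le2$. When $\min(n,d)\ge3$, it equals that of proportional control.

## IV. Proofs of the Main Results

### A. A Steering Lemma

For $m\in\{1,2\}$ and $C\ge1$, let $\mathcal P_m(C)$ be the set of systems such that $f$ and $g$ are $C$-Lipschitz in $x$ and, with $F(u)=f(0,u)-f(0,0)$,
$$
\begin{aligned}
&|f(0,0)|\le C,\qquad|F(u)|\le C|u|,\qquad u^{\mathsf T}F(u)\ge|u|^2,\\
&|g(0,u)|\le C(1+|u|),\qquad\sigma_{m+1}(g(0,u))^2\le C(1+|u|).
\end{aligned}\tag{8}
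$$
For such a system under a constant input $u$, the standard moment estimate [18] gives
$$\mathbb E\sup_{t'\le t}|x(t')-x(0)|^q\le c\,(1+|x(0)|+|u|)^q\,t^{q/2}\tag{9}$$
for $t\le1$ and $q\ge1$, with $c=c(C,q)$.

Let $\phi(t)=\min(t,1)$ if $m=2$. If $m=1$, let $\phi(t)=t^p$ for a fixed $p\in(0,1)$. In both cases $\phi$ is nondecreasing, concave and subadditive, and $\phi(t)\le1+t$.

A *table* on a finite set $\mathcal U\subset\mathbb R^n$ is a family $(A_u)_{u\in\mathcal U}$ of positive semidefinite $n\times n$ matrices. A system *fits* the table if, for every $u\in\mathcal U$,
$$A_u=\Sigma_u\Sigma_u^{\mathsf T},\qquad\text{where }\Sigma_u=g(x^u,u)\text{ for some }|x^u|\le C.$$

A controller can obtain a table by *probing*. It applies each $u\in\mathcal U$ in turn, until a prescribed time has passed or the state has moved a prescribed distance. The right derivative of the quadratic variation of $x_r$ at the start of this interval is $gg^{\mathsf T}$ at the current point. Thus probing can be done within any given time and any given displacement.

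A *procedure of length $T$* is a feedback on $[0,T]$ with values in $\mathcal U$ that switches only at finitely many predetermined times. All choices below can be made Borel measurably.

**Lemma 1.** Let $m\in\{1,2\}$, $C\ge1$, $0<\varepsilon<1$ and $0\le j\le n$. There is a finite set $\mathcal U\ni0$ such that every table on $\mathcal U$ determines

- a subspace $W\subset\mathbb R^n$ with $\dim W\ge j$, and a time $T\in[0,\varepsilon]$;
- a continuous, compactly supported function $R\ge0$ on $\mathbb R$, with $\int R^2dt\le\varepsilon$ and $R\ge1+1/\varepsilon$ on $[0,T]$;
- a procedure of length $T$ for each $v\in W$ with $|v|\le1/\varepsilon$.

For every system in $\mathcal P_m(C)$ that fits the table, and every $|x(0)|\le1/\varepsilon$, this procedure gives
$$\mathbb E\,\phi\big(|x(T)-x(0)-\iota v|\big)\le\varepsilon,\tag{10}$$
$$\mathbb P\big(|x(t)|<R(t)\text{ for all }t\in[0,T]\big)\ge1-\varepsilon.\tag{11}$$

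We call $|x(T)-x(0)-\iota v|$ the *error* of the procedure.

*Proof.* We use induction on $j$. For $j=0$, take $W=\{0\}$, $T=0$ and a narrow bump for $R$. Assume the statement for some $j<n$ and all accuracies. We prove it for $j+1$ in five steps.

*Step 1: (Parameters and two cases)*

We choose $\gamma,J_1,\ell,J_2,K,\varepsilon'$ in this order, independently of the table and the system. The letter $c$ denotes constants that may depend on everything chosen before $K$, but not on $K$ or $\varepsilon'$.

Fix $\gamma\in(0,1)$ with $\phi(5\gamma)\le\varepsilon/12$, and put $\eta=\gamma/(2C^2)$. The numbers $J_1$, $\ell\ge1$ and $J_2$ are fixed in Step 4. The integer $K$ is large and $\varepsilon'\le\varepsilon$ is small.

Let $\mathcal V$ be a finite $1/(4C)$-net of the unit sphere in $\mathbb R^n$. Let $\mathcal U'$ be given by the induction hypothesis with accuracy $\varepsilon'$, and set $\mathcal U=\mathcal U'\cup K\mathcal V$. A table on $\mathcal U$ determines $W',T',R'$ and the corresponding procedures. Running one of these procedures is a *call*.

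If $W'=\mathbb R^n$, we are done. Otherwise let $\Pi$ be the orthogonal projection onto $W'^\perp$, let $\Pi'=I_n-\Pi$, and put
$$\sigma^2=\max_{u\in K\mathcal V}\|\Pi A_u\Pi\|.$$

*Noise case:* $\sigma^2>\ell K$. Let $u^*$ attain the maximum, and let $w$ be a unit eigenvector of $\Pi A_{u^*}\Pi$ with eigenvalue $\sigma^2$. Set $W=W'\oplus\mathbb Rw$, $h=\sigma^{-2}$ and $J=J_1$.

*Drift case:* $\sigma^2\le\ell K$. Set $W=\mathbb R^n$, $h=\eta/K$ and $J=J_2$.

In both cases $h\le1/K$.

*Step 2: (The procedure)*

Given $v\in W$, first make a call with the vector $\Pi'v$. Then carry out stages $i=0,\dots,J-1$. At the start of stage $i$, read
$$\tilde y_i=\Pi\big(x_r-x_r(0)-v\big),$$
and stop if $|\tilde y_i|\le3\gamma$. Otherwise choose an input $u_i$. In the noise case, $u_i=u^*$. In the drift case, $u_i$ is $K$ times a point of $\mathcal V$ nearest to $-\tilde y_i/|\tilde y_i|$.

The stage consists of $K$ rounds. In each round, hold the input $u_i$ for time $\vartheta=h/K$. Then make a call with the vector $-\Pi'\Delta$, where $\Delta$ is the increment of $x_r$ during the hold. These calls remove the motion along $W'$, which could otherwise be large.

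A call *fails* if its initial state or its vector has norm above $1/\varepsilon'$, in which case it is not run, or if its error exceeds $K^{-2}$. We stop at the first failure. After stopping, we apply $u=0$ until the time
$$T=Jh+(JK+1)T'.$$
For small $\varepsilon'$ we have $T\le2J/K$. All holds and calls follow a predetermined schedule.

Let $t^*$ be the time at which we stop or finish the last stage. Let $e^*=|x(t^*)-x(0)-\iota v|$, and let $G$ be the event that no call fails.

*Step 3: (Comparison with a random walk)*

Let $\sqrt h\,\xi_i$ be the sum of the increments of $B$ over the $K$ scheduled holds of stage $i$. Then $\xi_i$ is standard normal and independent of the past at the start of the stage. Put $y_0=-\Pi v$ and
$$y_{i+1}=y_i+h\Pi F(u_i)+\sqrt h\,\Pi\Sigma_{u_i}\xi_i\tag{12}$$
if stage $i$ is started. Otherwise put $y_{i+1}=y_i$.

We claim that there is a random variable $D$ with $\mathbb ED^2\le c/K$ such that
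$$|x-x(0)-\iota(v+y_i)|\le D\tag{13}$$
whenever $i$ stages have just been completed without a failure. In particular, $|\tilde y_i-y_i|\le D$ at that time.

Number the rounds by $k$. Let $\chi_k$ indicate that round $k$ is started, let $z_k$ be the state at its start, and let $\mathbb E_k$ be the conditional expectation at that time. Apart from the error of its call, a round with input $u$ changes the state by
$$\iota\Pi\big(F(u)\vartheta+\Sigma_u\Delta B\big)+\alpha_k+\beta_k.$$
Here, with integrals over the hold,
$$
\alpha_k=\int\big(x_2,\dots,x_r,\Pi(f(x,u)-F(u))\big)dt,\qquad
\beta_k=\iota\Pi\int\big(g(x,u)-\Sigma_u\big)dB .
$$
Both integrands are bounded by $c(1+|x|)$, independently of $K$. Since $|u|=K$ and $\vartheta\le K^{-2}$, (9) gives
$$\mathbb E_k|\alpha_k|^2\le c\vartheta^2(1+|z_k|^2),\qquad\mathbb E_k\beta_k=0,\qquad\mathbb E_k|\beta_k|^2\le c\vartheta(1+|z_k|^2).$$
Then (13) holds with
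$$D=(JK+1)K^{-2}+\sum_k\chi_k|\alpha_k|+\max_k\Big|\sum_{l\le k}\chi_l\beta_l\Big|.$$

Let $Z=1+\mathbb E\max_k\chi_k|z_k|^2$, which is finite because the inputs are bounded. The holds last at most $J/K$ in total, so Doob's inequality gives $\mathbb ED^2\le cZ/K$.

The inputs that are used satisfy $h|F(u)|\le C$ and $h|\Pi\Sigma_u|^2\le n\ell$. Hence the maximal partial sum of the terms $\chi_k\Pi(F(u)\vartheta+\Sigma_u\Delta B)$ has second moment at most $c$. It follows that $Z\le c+cZ/K$. For large $K$ this gives $Z\le c$, which proves the claim. Likewise, $\mathbb E\max_i|y_i|^2\le c$.

The initial state and the vector of each call therefore have second moments at most $c$. By (10) for the calls,
$$\mathbb P(G^c)\le(JK+1)\big(c\varepsilon'^2+\varepsilon'/\phi(K^{-2})\big).$$
On $G^c$, $e^*$ is at most $2/\varepsilon$ plus the norms of the initial state and the vector of the failed call, plus its error if it was run. By subadditivity, the Cauchy–Schwarz inequality and (10), we get $\mathbb E[\phi(e^*);G^c]\to0$ as $\varepsilon'\to0$ with $K$ fixed.

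*Step 4: (The walk reaches the target)*

Consider the noise case. We may assume $d\ge m$ by adding an idle channel. Take a singular value decomposition
$$\sqrt h\,\Pi\Sigma_{u^*}=\sum_ls_lw_lq_l^{\mathsf T},\qquad1=s_1\ge s_2\ge\cdots,\quad w_1=w.$$
By (8), $\sigma_{m+1}(\Sigma_{u^*})\le\sqrt{C(1+K)}+C^2$. Thus $s_l^2\le c_1/\ell$ for $l>m$, where $c_1$ depends only on $C$. Also $h|F(u^*)|\le C/\ell$.

Write $y_0=aw$. Let $Y_i$ be the standard Gaussian walk in $\mathbb R^m$ that starts from $a$ times the first basis vector and has increments $(q_l^{\mathsf T}\xi_i)_{l\le m}$. The map $\Gamma Y=\sum_{l\le m}s_lY^{(l)}w_l$ is a contraction. As long as the stages are carried out,
$$|y_i-\Gamma Y_i|\le D_1,\qquad\mathbb ED_1^2\le c_2/\ell,\qquad\mathbb E\max_i|y_i|^2\le c_2,$$
for a random variable $D_1$ and a constant $c_2$ that depends on $J_1$ but not on $\ell$.

On $G\cap\{D+D_1\le\gamma\}$ there are two possibilities. If we stop at some $i<J$, then $e^*\le5\gamma$ by (13). Otherwise $|Y_i|>\gamma$ for all $i<J$, and $e^*\le|Y_J|+\gamma$. By Lemma 2 in Appendix A, we can choose $J_1$ so that $\mathbb E\phi(e^*)$ restricted to this event is at most $\phi(5\gamma)+\varepsilon/12$.

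On $G$ we always have $e^*\le\max_i|y_i|+D$. By the Cauchy–Schwarz and Chebyshev inequalities, the rest of $G$ contributes at most $\varepsilon/12$ if $\ell$, and later $K$, are large.

Now consider the drift case, with $\ell$ fixed. Put $\delta=\gamma/(8C)$. Let $\tau\le J$ be the first $i$ such that stage $i$ is not started or $|\tilde y_i-y_i|>\delta$. For $i<\tau$ we have $|y_i|>\gamma$ and
$$\Big|\frac{u_i}K+\frac{y_i}{|y_i|}\Big|\le\frac1{4C}+\frac{2\delta}{3\gamma}\le\frac1{2C}.$$
Since $\Pi y_i=y_i$, (8) gives
$$y_i^{\mathsf T}h\Pi F(u_i)\le-\tfrac12\eta|y_i|,\qquad|h\Pi F(u_i)|\le C\eta,\qquad h|\Pi\Sigma_{u_i}|^2\le n\ell\eta .$$
So Lemma 3 in Appendix A applies to (12), and we choose $J_2$ such that $\mathbb E[\phi(|y_J|);\tau=J]\le\varepsilon/12$.

On $G\cap\{D\le\delta\}$, either $e^*\le5\gamma$, or $\tau=J$ and $e^*\le|y_J|+\gamma$. The rest of $G$ again contributes at most $\varepsilon/12$ for large $K$.

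Together with Step 3, this gives $\mathbb E\phi(e^*)\le\varepsilon/3$ in both cases for small $\varepsilon'$.

*Step 5: (The final interval and the envelope)*

We have $|x(t^*)|\le2/\varepsilon+e^*$. By (9) and Jensen's inequality, for large $K$,
$$\mathbb E\phi\big(|x(T)-x(t^*)|\big)\le\phi(c\sqrt T)+\mathbb E\phi(e^*)\le2\varepsilon/3.$$
This proves (10).

Let $\psi\ge0$ be continuous and compactly supported, with $\psi=1$ on $[0,T]$ and $\int\psi\le3J/K$. With $t_k$ denoting the scheduled starting times of the calls, define
$$R(t)^2=K^{1/2}\psi(t)+\sum_kR'(t-t_k)^2 .$$
Then $\int R^2\le3JK^{-1/2}+(JK+1)\varepsilon'$, and $R\ge K^{1/4}$ on $[0,T]$.

Since $Z\le c$, all rounds start with $|z_k|<K^{1/4}/2$, except with probability $cK^{-1/2}$. From such a state, (9) with $q=8$ shows that a hold reaches norm $K^{1/4}$ with probability at most $cK^{-2}$. There are at most $JK$ holds.

On $G$, the final interval starts from a state with bounded second moment, so it reaches this norm with probability at most $cK^{-1/2}$. Each call leaves its own envelope with probability at most $\varepsilon'$. Taking $K$ large and then $\varepsilon'$ small gives (11) and the required bounds on $T$ and $R$. $\square$

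### B. Proof of Theorem 1

For $\mu>0$, write $(\zeta+\mu)^{r-1}=\zeta^{r-1}+\sum_{i<r}b_i\zeta^{i-1}$. Put $\bar x=(x_1,\dots,x_{r-1})$ and $c_0=(1+\sum b_i^2)^{1/2}$. Then
$$s:=x_r+\sum_{i<r}b_ix_i,\qquad\frac{d\bar x}{dt}=H\bar x+(0,\dots,0,s),\tag{14}$$
where $-\mu$ is the only eigenvalue of $H$, and $|s|\le c_0|x|$. If $r=1$, then $s=x$ and $\bar x$ is absent. Take $\mu=2\lambda$ and
$$\rho(t)=(1+|s(0)|)e^{-2\lambda t}.$$

*Step 1: (The feedback)*

The controller *rests*, with $u=0$, until $|s|=\rho$. It then makes *attempts*, one after another, until one of them ends with $|s|\le\rho/2$. Then it rests again. Attempts are numbered consecutively over the whole time axis.

Suppose attempt $j$ starts at time $t_j$. Put
$$C_j=j+\lceil|x(t_j)|\rceil,\qquad\eta_j=2^{-j}\min\Big\{1,\frac{\rho(t_j+1)}{2c_0}\Big\}.$$
Choose
$$0<\delta_j\le2^{-j}\min\{1/3,\kappa_1/2,\dots,\kappa_{j-1}/2\},$$
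where the $\kappa_i$ come from earlier attempts and are defined in (a) below. By (9), we can take $\delta_j$ so small that any system in $\mathcal P_2(C_j)$, started from $|x|\le C_j$ with $u=0$, moves by $\eta_j/2$ within time $\delta_j$ with probability at most $1/4$. Finally put
$$\varepsilon_j=\min\{\delta_j\eta_j^2,\ 1/(c_0C_j)\}.$$

We use Lemma 1 with $m=2$, constant $C_j$, accuracy $\varepsilon_j$ and $W=\mathbb R^n$. The attempt has three parts.

(a) *Probe* within time $\delta_j$ and displacement $\eta_j/2$. The table determines $T_j$ and $R_j$. Since $R_j$ is continuous and $R_j\ge2$ on $[0,T_j]$, we can choose $\kappa_j>0$ such that
$$R_j(t')+1\le2R_j(t)\quad\text{whenever }t'\in[0,T_j]\text{ and }|t-t'|\le\kappa_j .$$

(b) *Wait*, with $u=0$, for an independent time that is uniform on $[0,\delta_j]$. Let $\tau_j$ be the scheduled end of the wait. Abandon the attempt if the state moves by $\eta_j/2$ during the wait.

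(c) *Execute* the procedure with $v=-s(\tau_j)$. Abandon it as soon as $|x(t)|=R_j(t-\tau_j)$.

At the start of (c) we have $|x|\le C_j$, so both $|x|$ and $|v|$ are at most $1/\varepsilon_j$. Attempt $j$ lasts at most $3\delta_j$. Hence all attempts together last at most one time unit.

*Step 2: (Bounds that hold for every system)*

During a rest, $|s|\le\rho$. Now let $t$ lie in a run of consecutive attempts. If no execution has begun in this run, then $|s(t)|\le2e^{2\lambda}\rho(t)$ by the choice of the $\eta_j$.

Otherwise, let $j$ be the last attempt whose execution has begun. Then $t\le t_j+1$. If this execution is still running, $|x(t)|\le R_j(t-\tau_j)$. If it ended at time $t'$, only probes and waits have occurred since. They last at most $\sum_{i>j}2\delta_i\le\kappa_j$ and move the state by at most one. Thus
$$|x(t)|\le R_j(t'-\tau_j)+1\le2R_j(t-\tau_j).$$
In all cases,
$$|s(t)|^2\le4e^{4\lambda}\rho(t)^2+4c_0^2\sum_j\mathbf 1_{\{t\le t_j+1\}}R_j(t-\tau_j)^2 .\tag{15}$$

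Since $4c_0^2\int R_j^2\le4^{-j}\rho(t_j+1)^2$, the integral of $|s|^2/\rho^2$ over any unit interval is at most $4e^{4\lambda}+1$. Now (14) and $\|e^{Ht}\|\le ce^{-\lambda t}$ give (6).

The function $R_j$ is determined before the waiting time is drawn. Therefore, conditionally on the past at the end of probe $j$,
$$\mathbb E\,R_j(t-\tau_j)^2\le\varepsilon_j/\delta_j\le\eta_j^2 .$$
Inserting this into (15) gives $\mathbb E|s(t)|^2\le(4e^{4\lambda}+1)\rho(t)^2$. With (6), this proves (5), provided the control is defined for all time.

*Step 3: (Switches do not accumulate)*

The true system belongs to $\mathcal P_2(C)$ for some $C$. For $j\ge C$, it belongs to $\mathcal P_2(C_j)$ and fits the table of attempt $j$.

The wait is abandoned with conditional probability at most $1/4$. Since $\varepsilon_j\le\eta_j/12$, (10) and (11) show that the execution is abandoned or has error above $\eta_j$ with probability at most $1/6$. An error of at most $\eta_j$ gives $|s|\le c_0\eta_j\le\rho/2$. So each attempt with $j\ge C$ succeeds with conditional probability at least $1/2$, and every run of attempts is finite almost surely.

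Fix a finite horizon. Each rest after the first starts with $|s|\le\rho/2$. By Step 2, the state during rests is bounded by a deterministic constant. By (9), there is $\delta>0$ such that every rest starting before the horizon lasts at least $\delta$ with conditional probability at least $1/2$. Hence only finitely many rests start before the horizon, almost surely. $\square$

### C. Proof of Theorem 2

Assumptions 1 and 2 are preserved, with the same constants, when $(f,g)$ is replaced by $a^{-1}(f,g)(ax,au)$ with $a>0$. All these systems lie in one class $\mathcal P_1(C)$ with $C\ge2$. It suffices to find a bounded feedback on $[0,1]$ such that
$$|x(0)|=1\ \Longrightarrow\ \mathbb E|x(1)|^p\le e^{-\lambda}.$$
Indeed, we apply it on each interval $[k,k+1]$ after scaling by $|x(k)|$, with $u=0$ if $x(k)=0$. Boundedness of the input gives $\mathbb E\sup_{[0,1]}|x|^p\le c$ in the scaled variables, and summing over $k$ gives (7).

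We use (14) and choose $\mu$, an integer $J\ge8$ and $\varepsilon\le J^{-2}$, in this order. Take the procedures of Lemma 1 with $m=1$, accuracy $\varepsilon$ and $W=\mathbb R^n$.

First probe, within time $1/J$ and displacement one. Then perform $J$ rounds. Each round is a call with $v=-s$, followed by $u=0$ for time $1/(2J)$. A call fails if its state or vector has norm above $1/\varepsilon$, in which case it is not run, or if its error exceeds $J^{-2}$. After the last round or the first failure, apply $u=0$ until time one.

Let $\bar x_k$ be the value of $\bar x$ at the start of round $k$. A call that does not fail changes $\bar x$ by at most $J^{-2}$ and leaves $|s|\le c_0J^{-2}$. By (9), the supremum of $|s|^2$ over the following hold has conditional mean at most $c(1+|\bar x_k|^2)/J$. Hence, by (14),
$$\bar x_{k+1}=e^{H/(2J)}\bar x_k+\varrho_k,$$
where the conditional mean of $|\varrho_k|^2$ is at most $cJ^{-3}(1+|\bar x_k|^2)$. Here $c$ is independent of $J$ and $\varepsilon$.

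By the discrete Gronwall inequality, the second moments stay bounded up to the first failure. On the event of no failure, $\bar x_J-e^{H/2}\bar x_0$ has $L^2$ norm at most $cJ^{-1/2}$. Since $|\bar x_0|\le2$ and $|x|\le2c_0|\bar x|+|s|$, the state after the last round has, on this event, $L^2$ norm at most
$$4c_0\|e^{H/2}\|+cJ^{-1/2}.$$
The first term is bounded by a polynomial in $\mu$ times $e^{-\mu/2}$. So this bound is as small as we wish for large $\mu$ and then large $J$.

As in Step 3 of Lemma 1, the contribution of failures to the $p$th moment tends to zero with $\varepsilon$. By Assumption 2, the final interval with $u=0$ multiplies the $p$th moment by at most a constant depending only on $C$. This gives the required contraction. $\square$

### D. Proof of Theorem 3

*Step 1: (Reduction to one unstable mode)*

Let $\Sigma:\mathbb R^n\to\mathbb R^{n\times d}$ be 1-Lipschitz with $\Sigma(0)=0$. Take
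$$f=\sum_iL_ix_i+u,\qquad g=M\Sigma(v),\qquad v:=u-\frac1M\sum_iN_ix_i .$$
Assumptions 1 and 2 hold, and $f=\sum_ia_ix_i+v$ with $a_i=L_i+N_i/M$.

The polynomial $\zeta^r-\sum_ia_i\zeta^{i-1}$ has a unique positive root $\lambda_0$. By (3), $U-1$ has the sign of $\lambda_0-1/(2M^2)$. Factor the polynomial as $(\zeta-\lambda_0)(\zeta^{r-1}+\sum_{i<r}\hat b_i\zeta^{i-1})$, and put $z=x_r+\sum_{i<r}\hat b_ix_i$. Then
$$dz=(\lambda_0z+v)\,dt+M\Sigma(v)\,dB_t .\tag{16}$$

We let $\Sigma$ use only the first three or four coordinates and at most three channels. From now on, $z$ and $v$ denote these coordinates. Let $\mathcal N=\{z=0\}$.

*Step 2: (Choice of the diffusion)*

We need $|\Sigma(v)|=|v|$ and, for every unit vector $w$,
$$|\Sigma(v)^{\mathsf T}w|^2\le\beta|v|^2-\alpha(w^{\mathsf T}v)^2,\qquad(2+q)\beta\le1,\tag{17}$$
with constants $\alpha,\beta>0$ and $q\ge0$. Put $\theta=1-(2+q)(\beta-\alpha)$.

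If $n\ge4$, identify $\mathbb R^4$ with the quaternions and let $l=\min(d,3)$. Let the columns of $\Sigma(v)$ be the first $l$ of $\mathbf iv,\mathbf jv,\mathbf kv$, divided by $\sqrt l$. They are orthogonal to each other and to $v$. So (17) holds with $\alpha=\beta=1/l$ and $q=l-2$, and $\theta=1$. This $\Sigma$ is linear.

If $n=3$ and $d\ge3$, use the cross product and set
$$\Sigma(v)\xi=a\,v\times\xi+b|v|\xi,\qquad2a^2+3b^2=1,\quad b>0 .$$
This map is 1-Lipschitz, and $\Sigma\Sigma^{\mathsf T}=(a^2+b^2)|v|^2I_3-a^2vv^{\mathsf T}$. So (17) holds with $\alpha=a^2$, $\beta=(1-b^2)/2$ and $q=2b^2$. Here $\theta\to1$ as $b\to0$.

In both constructions we can arrange that $\theta>0$ and
$$\nu:=\lambda_0-\frac1{2M^2\theta}>0.$$
Note that $q>0$ in case (i) and $q=0$ in case (ii).

*Step 3: (Growth under every control)*

While $z\ne0$, put
$$k=\frac{|v|}{|z|},\qquad\kappa=-\frac{z^{\mathsf T}v}{|z|^2},\qquad\omega=\frac{|\Sigma(v)^{\mathsf T}z|^2}{|z|^4}.$$
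Then $|\kappa|\le k$ and $\omega\le\beta k^2-\alpha\kappa^2$, so $k^2-(2+q)\omega\ge\theta\kappa^2$. Itô's formula gives
$$d\log|z|=\Big[\lambda_0-\kappa+\frac{M^2}2(k^2-2\omega)\Big]dt+dQ_t,$$
where $Q$ is a continuous local martingale with $d\langle Q\rangle_t=M^2\omega\,dt$. Since $\lambda_0-\kappa+M^2\theta\kappa^2/2\ge\nu$,
$$\log|z(t)|\ge\log|z(0)|+\nu t+Q_t+\frac q2\langle Q\rangle_t .\tag{18}$$

The process $Q$ is a time-changed Brownian motion [18], so it cannot tend to $-\infty$. Hence $z$ never reaches zero, and $\limsup_{t\to\infty}Q_t>-\infty$ almost surely. This proves (ii). If $q>0$, then $Q+\frac q2\langle Q\rangle$ is a time-changed Brownian motion with positive drift, and is bounded below almost surely. This proves (i). $\square$

## V. Conclusion

For Lipschitz integrator chains with exact state measurement and a strongly monotone input map, control-dependent noise limits mean-square stabilization by feedback exactly when there are at least three inputs and three noise channels. In that case the polynomial of [1] restricts every causal controller, even pathwise. Otherwise one universal feedback overcomes noise of any strength, at the price of possibly infinite expected energy.

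Several questions remain. We have not determined the critical value of $M$ when $r\ge2$ and $\min(n,d)\ge3$, or the exact mean-square threshold of PD control asked for in [1]. Our results do not decide almost sure convergence of the whole state when $n=2\le d$ or $(n,d)=(3,2)$. We also do not know whether the bound $\Theta$ can be dropped when the input map is unknown.

## Appendix

### A. Auxiliary results

**Lemma 2.** Let $(Y_i)$ be a standard Gaussian random walk in $\mathbb R^m$, $m\in\{1,2\}$, and let $\gamma>0$. Let $\tau$ be the minimum of $J$ and the first $i$ with $|Y_i|\le\gamma$. Then $\mathbb E[\phi(|Y_J|);\tau=J]\to0$ as $J\to\infty$, uniformly for $Y_0$ in a bounded set.

*Proof.* By the Chung–Fuchs theorem [17], the walk visits every open ball almost surely. Covering the set of starting points by finitely many balls of radius $\gamma/2$ shows that $\mathbb P(\tau=J)\to0$ uniformly. This settles $m=2$, where $\phi\le1$.

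For $m=1$, let $\varphi$ be the standard normal density. From a point $y$ with $|y|>\gamma$, one step increases $|Y|$ in mean by at most $2\varphi(y)$. The same step enters $[-\gamma,\gamma]$ with probability at least $\gamma\varphi(y)$. Hence $\mathbb E\sum_{i<\tau}\varphi(Y_i)\le1/\gamma$, and $\mathbb E|Y_\tau|\le|Y_0|+2/\gamma$. By Hölder's inequality,
$$\mathbb E[|Y_J|^p;\tau=J]\le(|Y_0|+2/\gamma)^p\,\mathbb P(\tau=J)^{1-p}\to0.\qquad\square$$

**Lemma 3.** Let $\gamma,b>0$, $C\ge1$ and $\eta=\gamma/(2C^2)$. Suppose $y_{i+1}=y_i+a_i+S_i\xi_i$, where $a_i$ and $S_i$ are adapted, and $\xi_i$ is standard normal in $\mathbb R^d$ and independent of the past. Let $\tau\le J$ be a stopping time such that, for $i<\tau$,
$$|y_i|>\gamma,\qquad y_i^{\mathsf T}a_i\le-\tfrac12\eta|y_i|,\qquad|a_i|\le C\eta,\qquad|S_i|^2\le b .$$
Then $\mathbb E[\phi(|y_J|);\tau=J]\le cJ^{-1/2}$, where $c$ depends only on $\gamma,b,C,d$ and a bound on $|y_0|$.

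*Proof.* For $i<\tau$ we have $|y_i+a_i|^2\le|y_i|^2-\eta|y_i|/2$, and hence $|y_i+a_i|\le|y_i|-\eta/4$. So the step reduces $|y|$ by at least $\eta/8$ on the event $\sqrt b\,|\xi_i|\le\eta/8$. Let $\pi>0$ be the probability of this event.

Let $V$ be the number of $i<\tau$ with $|y_i|\le4b/\eta$, and put $J_0=\lceil32b/\eta^2\rceil$. From each such $i$, we have $\tau\le i+J_0$ with conditional probability at least $\pi^{J_0}$. Thus $\mathbb EV\le J_0\pi^{-J_0}$.

For $i<\tau$, the conditional mean of $|y_{i+1}|^2$ is at most
$$|y_i|^2-\frac\eta4|y_i|+b\,\mathbf 1_{\{|y_i|\le4b/\eta\}}.$$
Summing gives
$$\mathbb E|y_\tau|^2+\frac\eta4\,\mathbb E\sum_{i<\tau}|y_i|\le|y_0|^2+bJ_0\pi^{-J_0}.$$
Therefore $\mathbb E|y_\tau|^2\le c$ and $\mathbb P(\tau=J)\le c/J$. The Cauchy–Schwarz inequality completes the proof. $\square$

### B. Proof of Proposition 1

(i) In (16), use one noise channel and take $\Sigma(v)=v$. The drift of $|z|^2$ is
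$$2\lambda_0|z|^2+2z^{\mathsf T}v+M^2|v|^2\ge(2\lambda_0-M^{-2})|z|^2\ge0 .$$
If the expected energy is finite on bounded intervals, the stochastic integral in Itô's formula is a martingale. So $\mathbb E|z(t)|^2\ge|z(0)|^2$ for all $t$.

(ii) Identify the first two coordinates with $\mathbb C$. Take $f=L_rx_r+u$, and let $g=\mathrm i(Mu-N_rx_r)$ on these coordinates and $g=0$ on the others. Under $u=-\sum_ik_ix_i$, the complex fundamental matrix solves $d\Phi=A\Phi\,dt+S\Phi\,dB$. Here $\operatorname{tr}A=L_r-k_r$, only the last row of $S$ is nonzero, and $\operatorname{tr}S=-\mathrm i(Mk_r+N_r)$. Liouville's formula gives
$$\log|\det\Phi(t)|=\Big(L_r-k_r+\tfrac12(Mk_r+N_r)^2\Big)t\ge\Big(L_r+\frac{N_r}M-\frac1{2M^2}\Big)t\ge0 .$$
Hence the columns of $\Phi$ cannot all tend to zero almost surely. $\square$
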